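# Least Square Error Precoding over IID Channels: A Convexity Dichotomy and Sharp Limits for PSK and Constant Envelope Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Least Square Error (LSE) precoder takes each transmit symbol from a prescribed set $\mathbb X\subset\mathbb C$. Its asymptotic distortion has been predicted under Replica Symmetry (RS) and one-step Replica Symmetry Breaking (RSB). We determine when such predictions are exact, for compact $\mathbb X$ and channels with iid proper complex entries of finite sixth moment. The optimized $r$-step expressions are lower bounds that converge to the true value. If $\mathbb X$ is convex and the power penalty is positive, RS is exact. If $\mathbb X$ is not convex and the distortion is positive, no finite number of steps is exact. Two non-convex cases nevertheless have explicit answers. Let $\alpha$ be the antenna-to-user ratio, $p$ the power per antenna and $s$ the desired receive power. For $M$-PSK, the distortion is $p\,{\rm e}^{s/p-1}M^{-\alpha}(1+O(1/\alpha))$ as $\alpha$ grows. For constant envelope signals with $s\le(\pi-2)p/4$, it vanishes if and only if $\alpha\ge2$.

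## I. Introduction

The hardware of a massive Multiple-Input Multiple-Output (MIMO) base station restricts the signals that it can send. Efficient amplifiers call for a bounded or constant envelope [3], and simple modulators provide only a finite constellation, such as Phase Shift Keying (PSK). The LSE precoder of Sedaghat, Bereyhi and Müller [1] handles these restrictions by minimizing the interference over a general set $\mathbb X$.

Propositions 1 and 2 of [1] predict the resulting distortion by the replica method; see also [2]. Their validity is assessed heuristically. RS is expected to hold for convex sets, and is accepted for constant envelope signals on numerical grounds. For PSK, both predictions appear to be lower bounds that deteriorate as $\alpha$ grows. The only rigorous estimate given for this case is a union bound.

Rigorous analyses of nonlinear precoding have mostly used convexity. Ma et al. [4] treated an interval constraint over real Gaussian channels, and Wu et al. [5] treated convex relaxation followed by one-bit quantization. For real binary vectors without a data term, Stojnic [6] improved the Gaussian comparison bound, and Turner, Meka and Rigollet [7] found the sup-norm discrepancy when the number of rows is sublinear. Variational formulas have recently been proved for real perceptrons and orthogonally invariant Ising models [8], [9]; see also [10]. Camilli et al. [11] give one-sided bounds for general real priors, and an exact formula under log-concavity. To our knowledge, these works do not decide which complex signal sets admit a finite-step solution, nor do they give the PSK constant or the constant envelope threshold.

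### Contributions and Organization

We obtain three main results.

- Proposition 2 is a dichotomy. For a positive power penalty and positive distortion, the required number of RSB steps is zero if $\mathbb X$ is convex and infinite otherwise. In particular, RS is not exact for constant envelope precoding when its distortion is positive.
- Proposition 3 gives the large-$\alpha$ distortion of finite constellations, including the leading constant.
- Proposition 4 shows that constant envelope precoding needs exactly two antennas per user to remove the distortion when $s\le(\pi-2)p/4$.

They rest on a variational formula, Proposition 1. Its proof adapts the interpolation and cavity methods [12]–[14] to complex least squares. We do not claim this scheme as new; the Poisson interpolation, for instance, is used in [11]. We treat iid channels, the model of the worked examples in [1]. The more general ensembles of [1] and unbounded sets are not covered.

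Section II describes the model. Section III states the formula and the dichotomy, Section IV treats the two special signal sets, and Section V concludes. The appendices contain the proofs.

### Notation

Vectors and matrices are bold, and $\dagger$ is the conjugate transpose. Logarithms are natural, $[x]_+=\max(x,0)$, and $Z\sim\mathcal{CN}(0,1)$. A complex Brownian motion satisfies $\mathbb E|B_t|^2=t$. For derivatives, $\mathbb C$ is identified with $\mathbb R^2$. The positive constant $C$ may change between occurrences.

## II. System Model and Problem Formulation

A base station with $N$ antennas serves $K$ users, where $N/K\to\alpha\in(0,\infty)$. The entries of $\sqrt N\,\mathbf H\in\mathbb C^{K\times N}$ are iid copies of a variable $\xi$ with
$$\mathbb E\xi=\mathbb E\xi^2=0,\qquad\mathbb E|\xi|^2=1,\qquad\mathbb E|\xi|^6<\infty .$$
The data vector $\boldsymbol u\sim\mathcal{CN}(\boldsymbol0,\sigma_u^2\mathbf I)$ is independent of $\mathbf H$, and $s=\gamma\sigma_u^2>0$. The set $\mathbb X$ is compact and has at least two points. The extreme values of $|x|^2$ on it are $p_-$ and $p_+$.

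Write $\boldsymbol z(\boldsymbol x)=\mathbf H\boldsymbol x-\sqrt\gamma\boldsymbol u$ and $P(\boldsymbol x)=\|\boldsymbol x\|^2/N$. The precoded vector and its asymptotic distortion are
$$\boldsymbol v\in\arg\min_{\boldsymbol x\in\mathbb X^N}\|\boldsymbol z(\boldsymbol x)\|^2+\lambda\|\boldsymbol x\|^2,\qquad D=\lim\frac1K\mathbb E\|\boldsymbol z(\boldsymbol v)\|^2 .$$
For a power $p\in[p_-,p_+]$, we abbreviate $Q=s+p$.

## III. Large-System Analysis

### A. The Hierarchy of Replica Bounds

An *$r$-step trial* consists of $T\ge0$, $e\in\mathbb R$ and a nondecreasing, right-continuous step function $\mu:[0,T)\to[0,\infty)$ with at most $r$ nonzero values. Start from
$$\Phi(T,y)=f(y)=\min_{x\in\mathbb X}\{e|x|^2-2\Re(y^*x)\}.\tag1$$
On an interval $[t,t')$ where $\mu$ is constant, set
$$\Phi(t,y)=-\frac1\mu\log\mathbb E\exp\Big\{-\mu\,\Phi\Big(t',y+\sqrt{(t'-t)/\alpha}\,Z\Big)\Big\}.\tag2$$
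For $\mu=0$, this is read as a plain expectation. Let $\Phi=\Phi(0,0)$, $A(t)=\int_0^t\mu$ and $a(t)=a_0+A(t)$. Define
$$U(p)=pA(T)+\inf_{a_0>0}\Big\{Qa_0+\int_0^T\Big(\frac1{a}-1\Big)dt\Big\},\qquad L(p)=\alpha(\Phi-ep)+U(p).\tag3$$
For $T>0$, the minimizing $a_0$ is the unique solution of
$$\int_0^Ta^{-2}dt=Q.\tag4$$
Let $D_r(p)$ be the supremum of $L(p)$ over $r$-step trials, and let $D_\infty=\sup_rD_r$. These functions are nonnegative and lower semicontinuous.

**Proposition 1.** For every continuous $\psi:[p_-,p_+]\to\mathbb R$,
$$\min_{\boldsymbol x\in\mathbb X^N}\Big\{\frac{\|\boldsymbol z(\boldsymbol x)\|^2}K+\psi(P(\boldsymbol x))\Big\}\longrightarrow\min_p\{D_\infty(p)+\psi(p)\}\quad\text{in }L^1.\tag5$$
If $D_\infty(p)+\alpha\lambda p$ has a unique minimizer $p$, then $P(\boldsymbol v)\to p$ in probability and $D=D_\infty(p)$. Uniqueness holds for all but countably many $\lambda$, and for every $\lambda$ if $p_-=p_+$.

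**Proof.** See Appendix B.

Thus $D_\infty(p)$ is the least distortion at power $p$, and each $D_r(p)$ bounds it from below.

The cases $r=0$ and $r=1$ are the two ansätze of [1]. If $\mu$ jumps from $0$ to $\mu_1$ at $t_0$, the parameters of [1, Proposition 2] are
$$f_1^2=\frac{t_0}\alpha,\quad g_1^2=\frac{T-t_0}\alpha,\quad e_1=e,\quad1+\eta_1=\frac1{a_0},\quad1+\chi_1=\frac1{a(T)}.$$
For $r=0$, Appendix C shows that
$$D_0(p)=\big[\sqrt Q-\sqrt\alpha\,\sigma(p)\big]_+^2,\qquad\sigma(p)=\max\mathbb E\Re(Z^*X),\tag6$$
where the maximum is over $\mathbb X$-valued random variables with $\mathbb E|X|^2=p$.

### B. Replica Symmetry and Its Breaking

**Proposition 2.**

(a) Let $\mathbb X$ be convex, with nearest-point projection $\Pi$, and let $\lambda>0$. Then
$$D=D_0(p)=\frac{s+p}{(1+\chi)^2},$$
where $(p,\chi)$ is the unique nonnegative solution of
$$p=\mathbb E|\Pi(cZ)|^2,\qquad\frac\chi{1+\chi}=\sqrt{\frac\alpha Q}\,\mathbb E\Re\{Z^*\Pi(cZ)\},\qquad c=\frac{\sqrt{\alpha Q}}{1+\alpha\lambda(1+\chi)}.\tag7$$

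(b) Let $\mathbb X$ be non-convex. Let $p$ lie in $(p_-,p_+)$, or let it minimize $D_\infty(p)+\alpha\lambda p$ for some real $\lambda$. If $D_\infty(p)>0$, then
$$D_r(p)<D_\infty(p)\qquad\text{for every finite }r.$$

**Proof.** See Appendix C.

Equations (7) are those of [1, Proposition 1] for the iid channel. Part (a) therefore proves that prediction, including the peak power case.

Part (b) is proved by adding a step at the top of the hierarchy, as Auffinger, Chen and Zeng [15] did for the Sherrington–Kirkpatrick model. The additional ingredient is planar geometry: a discontinuous monotone map of the plane has infinite Dirichlet energy. This covers even the circle, whose projection is discontinuous at only one point.

## IV. Special Signal Sets

### A. Finite Constellations

Let $\mathbb X$ be finite, and assume $p_-<p<p_+$ or $p_-=p=p_+$. Let $X$ have the maximum-entropy law on $\mathbb X$ with $\mathbb E|X|^2=p$. Thus $\Pr\{X=x\}\propto\exp(-\kappa|x|^2)$ for some real $\kappa$. Denote its entropy by $h>0$ and its variance by $\nu>0$.

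**Proposition 3.** Put
$$D_*=\nu\exp\Big(\frac{s+p}\nu-2-\alpha h\Big).$$
There is $C=C(\mathbb X,p,s)$ such that, for all $\alpha\ge C$,
$$(1-C/\alpha)D_*\le D_1(p)<D_\infty(p)\le(1+C/\alpha)D_*.$$
Moreover, $D_1(p)\ge Q{\rm e}^{-1}|\mathbb X|^{-\alpha}$ for every $\alpha>0$.

**Proof.** See Appendix D.

For $M$-PSK with $M\ge2$, this gives
$$D=p\,{\rm e}^{s/p-1}M^{-\alpha}\big(1+O(1/\alpha)\big).$$
In the setting $s=p=1$ of [1, Fig. 5], the distortion is asymptotic to $M^{-\alpha}$. The union bound of [1] is asymptotically smaller by the factor $2/{\rm e}$. The optimized one-step bound is never exact, but its relative error vanishes as $\alpha$ grows, contrary to the trend suggested by that figure.

### B. Constant Envelope Signals

**Proposition 4.** Let $\mathbb X=\{x:|x|^2=p\}$. Then
$$D>0\quad\text{if}\quad\alpha<\max\Big\{2,\frac4\pi\Big(1+\frac sp\Big)\Big\},\qquad\quad D=0\quad\text{if}\quad\alpha\ge\max\Big\{2,\frac4\pi\Big(1+\frac{2s}p\Big)\Big\}.$$
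In particular, for $s\le(\pi-2)p/4$, we have $D=0$ if and only if $\alpha\ge2$.

**Proof.** See Appendix E.

In this range of $s$, the RS threshold $\frac4\pi(1+s/p)$ lies between $1.27$ and $1.64$. It underestimates the required number of antennas throughout the range.

## V. Conclusions

Over iid channels, with a positive power penalty and positive distortion, convexity of the compact signal set decides whether a finite replica ansatz is exact. Infinite-step symmetry breaking still leaves room for explicit answers, as Propositions 3 and 4 show. The exact constant envelope threshold for larger $s/p$ remains open, as do the corresponding questions for correlated channels.

## Appendix A: Upper Bounds on the Trial Functional

We use the control representation of Auffinger and Chen [16]. Testing it with martingales is in the spirit of [17].

For any Lipschitz terminal function $f$, recursion (2) solves
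$$\partial_t\Phi+\frac1{4\alpha}\big(\nabla^2\Phi-\mu|\nabla\Phi|^2\big)=0.$$
Let $B$ be a complex Brownian motion in a filtration $\mathcal F_t$. For a bounded progressive process $m$, put $Y_t=\alpha^{-1/2}B_t+\alpha^{-1}\int_0^t\mu m$. Itô's formula and completing the square give
$$\Phi\le\mathbb E\Big[f(Y_T)+\frac1\alpha\int_0^T\mu|m_t|^2dt\Big],\tag8$$
with equality for $m_t=-\frac12\nabla\Phi(t,Y_t)$. Within a step, the optimal $Y$ has transition density
$$\phi_{(t'-t)/\alpha}(y'-y)\exp\{-\mu[\Phi(t',y')-\Phi(t,y)]\},\tag9$$
where $\phi_\tau$ is the $\mathcal{CN}(0,\tau)$ density.

Let $\eta(y)$ be the minimizer in (1), which is unique for almost every $y$. Differentiating (2) gives two further facts. The optimal control is $m_t=\mathbb E[\eta(Y_T)|\mathcal F_t]$. A first-order change of $\Phi(t,\cdot)$ changes $\Phi$ by the mean of that change at $Y_t$.

Now take any $\mathbb X$-valued $X$ with $\mathbb E|X|^2=p$. In (8), use $m_t=\mathbb E[X|\mathcal F_t]$ and $f(Y_T)\le e|X|^2-2\Re(Y_T^*X)$. For every $a_0>0$, we obtain
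$$L(p)\le Qa_0-2\sqrt\alpha\,\mathbb E\Re(B_T^*X)+\int_0^T\Big(\mu\,\mathbb E|X-m_t|^2+\frac1a-1\Big)dt.\tag{10}$$
An $\mathcal F_0$-measurable $X$ gives
$$L(p)\le2\sqrt{QT}-T.\tag{11}$$

**Lemma 1.** Let $W$ be a complex Brownian motion on $[0,Q]$ in a filtration $\mathcal G_q$, and let $X$ be as above. Put
$$V(q)=\mathbb E|X-\mathbb E[X|\mathcal G_q]|^2,\qquad G(q)=\mathbb E\Re\{(W_Q-W_q)^*X\}.$$
Suppose that, for some $\delta\ge0$ and all $q$,
$$\sqrt\alpha\,G(0)\ge(1-\delta)Q,\qquad V(q)+(1-2\delta)(Q-q)\le2\sqrt\alpha\,G(q).$$
Then $D_\infty(p)\le\delta^2Q$.

**Proof.** By (11), it suffices to consider $T>0$. Choose $a_0$ by (4), put $q(t)=\int_0^ta^{-2}$, and regard $a$ as a function of $q$. Then $B_t=\int_0^{q(t)}a\,dW$ is a Brownian motion, and
$$\mathbb E\Re(B_T^*X)=a_0G(0)+\int G\,da,\qquad\int\frac{dt}a=\int a\,dq=Qa_0+\int(Q-q)\,da.$$
Since $da\ge0$ and $T=\int a^2dq$, inequality (10) yields
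$$L\le2a_0\big(Q-\sqrt\alpha G(0)\big)+\int\big(V+Q-q-2\sqrt\alpha G\big)da-T\le\int_0^Q(2\delta a-a^2)\,dq\le\delta^2Q.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 1

### 1) Reductions

Let $M_N(\psi)$ be the left side of (5). Fix a probability measure $\Lambda$ with support $\mathbb X$, and define
$$F_N=-\frac1{\beta K}\mathbb E\log\int\exp\{-\beta\|\boldsymbol z\|^2-\beta K\psi(P)\}\,d\Lambda^N.$$
Gibbs averages are written $\langle\cdot\rangle$.

Deleting user $k$ changes $KM_N$ by at most $|z_k(\boldsymbol x')|^2$, where $\boldsymbol x'$ is a minimizer for the other users. This variable has bounded second moment. The Efron–Stein inequality gives ${\rm Var}\,M_N=O(1/N)$.

Restrict the integral to a product of small discs around a minimizer. Since $\mathbb E\|\mathbf H\|^2=O(1)$, we get
$$\mathbb EM_N\le F_N\le\mathbb EM_N+\epsilon_\beta,\tag{12}$$
where $\epsilon_\beta\to0$ as $\beta\to\infty$, uniformly in $N$.

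The third derivatives of the log-partition function in $H_{ki}$ are bounded by $C_\beta\langle1+|z_k|^3\rangle$. Tilting by $\exp(-\beta|z_k|^2)$ lowers the moments of $|z_k|$, so this average is at most the one without user $k$. Replacing one entry by a Gaussian entry therefore costs $O(N^{-3/2})$ in expectation, by Taylor's formula and the sixth-moment assumption. Replacing all entries changes $F_N$ by $O(N^{-1/2})$.

We may thus assume that $\mathbf H$ is Gaussian. Each user contributes $O(1)$ in expectation, so we may also set $K=N/\alpha$ and let the number of users be Poisson with mean $K$.

### 2) The overlaps

For Gibbs samples $\boldsymbol x^1,\boldsymbol x^2,\dots$, put $R_{\ell\ell'}=\boldsymbol x^{\ell\dagger}\boldsymbol x^{\ell'}/N$. Add to the exponent the perturbation
$$\Psi_N=N^{3/4}w_0P+N^{3/8}\sum_{i+k\ge1}2^{-i-k}w_{ik}\,g_{ik}.$$
The weights $w$ are independent and uniform on $[1,2]$. The $g_{ik}$ are independent real Gaussian fields with covariances $(\Re R_{12}/p_+)^i|R_{12}/p_+|^{2k}$. This changes $F_N$ by $o(1)$.

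For fixed $w$, the log-partition functions below have variance $O(N)$. This follows from the Poisson and Gaussian Poincaré inequalities; cascade weights contribute only $O(1)$ [14, Chapter 3].

Let $\Theta$ be the coefficient of one weight. Since $|\mathbb E\langle\Theta\rangle|=O(N^{3/4})$, the convexity argument of [14, Section 3.2] gives
$$\mathbb E_w\mathbb E\langle|\Theta-\mathbb E\langle\Theta\rangle|\rangle=O(N^{5/8}).$$
For $w_0$, this says that $P$ concentrates. For $w_{ik}$, Gaussian integration by parts gives the Ghirlanda–Guerra identities
$$n\,\mathbb E\langle J\varphi(R_{1,n+1})\rangle=\mathbb E\langle J\rangle\,\mathbb E\langle\varphi(R_{12})\rangle+\sum_{\ell=2}^n\mathbb E\langle J\varphi(R_{1\ell})\rangle+o(1).\tag{13}$$
Here $J$ is a bounded function of $n$ samples and $\varphi$ is one of the covariance kernels. The diagonal terms cancel because $P$ concentrates.

Outside a set of weights of vanishing probability, all these errors tend to zero. Call such a sequence of Gibbs measures *regular*. Along a subsequence, $P\to p$ and the overlap array converges in law. The limit satisfies (13) for every bounded function $\varphi$ of $(\Re R,|\Im R|)$.

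The limit is real, by the duplication argument of [18]. Suppose that the event $\{\Re R_{12}\in I,\ |\Im R_{12}|>\delta\}$ has probability $b>0$, where $I\subset[-p,p]$ has length $\epsilon$. Given that it holds for all pairs among $n$ samples, (13) and a union bound show that it holds among $n+1$ samples with probability at least $b$.

Arbitrarily large such families therefore exist. By Ramsey's theorem, we can order $2k$ of their members so that $\Im R_{\ell\ell'}>\delta$ for $\ell<\ell'$. Let $\boldsymbol m_1,\boldsymbol m_2$ be the averages of the first and last $k$ Gram vectors. Then
$$\delta<\Im\{\boldsymbol m_1^\dagger(\boldsymbol m_2-\boldsymbol m_1)\}\le\sqrt{p(2\epsilon+4p/k)}.$$
This is impossible for small $\epsilon$ and large $k$.

We can now apply the structure theorem for real Ghirlanda–Guerra arrays [14, Chapter 2]. It states that the law $\zeta$ of $R_{12}$ is supported on $[0,p]$ and determines the array. The array is the weak limit of those of Ruelle cascades with finitely supported overlap laws tending to $\zeta$.

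### 3) Adding users

For $q\in[0,Q]$, define
$$\hat\mu(q)=\beta\Pr\{s+R_{12}\le q\},\quad b(q)=1+\int_q^Q\hat\mu,\quad\tau(q)=\int_0^qb^{-2},\quad S=\int_0^Qb^{-1}.$$
The functions $b,\tau$ depend continuously on $\zeta$ in the uniform norm. Extend $\tau$ by constants outside $[0,Q]$.

The interference $g(\boldsymbol x)$ at a new user is a Gaussian field with covariance $s+R$. We claim that
$$-\beta^{-1}\mathbb E\log\langle\exp(-\beta|g|^2)\rangle\to S.\tag{14}$$
For the system with a Poisson$(K)$ number of users, we also claim that, in $L^2$ and for all $\ell,\ell'$,
$$\frac{\boldsymbol z(\boldsymbol x^\ell)^\dagger\boldsymbol z(\boldsymbol x^{\ell'})}K-\tau(s+\Re R_{\ell\ell'})\to0,\qquad\frac{\sqrt\gamma\,\boldsymbol z^\dagger\boldsymbol u}K\to-\frac s{b(0)}.\tag{15}$$

Gibbs averages of bounded continuous functions of new Gaussian fields have moments that are continuous in the law of the covariance array. Their limits can hence be computed on cascades. Uniform integrability follows from $0\le-\log\langle\exp(-\beta|g|^2)\rangle\le\beta\langle|g|^2\rangle$, and from the fact that adding users lowers the moments of their total interference power.

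On a cascade, logarithmic averages obey a recursion of the form (2). Tilting preserves the overlap law, and the fields follow the optimally controlled diffusion. They do so independently for different users and after branches split [14, Chapters 2 and 4].

Here the recursion has unit variance rate and exponent $\hat\mu$. Its solution is $|y|^2/b(q)+\int_q^Qb^{-1}$, which proves (14). The controlled field obeys $dY=dW-\hat\mu Yb^{-1}dq$, so $d(Y/b)=dW/b$. Moreover, $Y_Q=g$ and $Y_s=-\sqrt\gamma u$. Two branches that split at $q$ thus satisfy $\mathbb E[g^{1*}g^2]=\tau(q)$. Likewise, $\mathbb E|g|^2=\tau(Q)$ and $\mathbb E[g^*\sqrt\gamma u]=-s/b(0)$.

To obtain (15), expand the mean squared differences. Mecke's formula turns sums over one or two distinct users into averages with one or two new users. Terms with a repeated user contribute $O(1/K)$. The others cancel in the limit by conditional independence.

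### 4) The lower bound

Fix a trial with $T>0$; trials with $T=0$ have $L\le0$ and need no argument. Let $\beta>\max\mu$. Take a cascade with leaves $\omega$ and $N$ independent complex fields $y_i(\omega)$ of covariance $t_{\omega\omega'}/\alpha$. Choose it so that $t_{\omega\omega}=T$ and two sampled leaves satisfy $\Pr\{t_{12}\le t\}=\mu(t)/\beta$ for $t<T$.

For $\theta\in[0,1]$, use a Poisson$(\theta K)$ number of users and the cost
$$\|\boldsymbol z\|^2+\theta K\psi(P)+(1-\theta)e\|\boldsymbol x\|^2-2\sqrt{1-\theta}\,\Re\{\boldsymbol y(\omega)^\dagger\boldsymbol x\}.$$
Let $F(\theta)$ be the perturbed free energy, with $\omega$ summed against the cascade weights. Then $F(1)=F_N+o(1)$ and $F(0)\ge\alpha\Phi-o(1)$. Differentiation gives
$$F'(\theta)=-\beta^{-1}\mathbb E\log\langle{\rm e}^{-\beta|g|^2}\rangle+\mathbb E\langle\psi(P)-\alpha eP\rangle+\beta\,\mathbb E\langle TP-t_{12}\Re R_{12}\rangle.$$
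The law of $t_{12}$ is unchanged by the tilt. Along a regular sequence, the last term tends to
$$\int_0^T\!\!\int_0^Q\beta\Pr\{t_{12}\le t\text{ or }s+R_{12}\le q\}\,dq\,dt-sA(T)\ \ge\ pA(T)+\int_0^T\!\!\int_0^Q[\hat\mu(q)-\mu(t)]_+dq\,dt.$$

Choose $a_0$ by (4) and put $q(t)=\int_0^ta^{-2}$. The last inner integral is at least $b(q(t))-1-\mu(t)(Q-q(t))$. Also,
$$\int_0^T\mu\,(Q-q(t))\,dt=\int_0^T\frac{dt}a-Qa_0,\qquad S=\int_0^T\frac{dt}{a^2\,b(q(t))}.$$
Since $b+1/(a^2b)\ge2/a$, the first and last terms of $F'$ add up to at least $U(p)$ in the limit.

The derivative is bounded, and the regularity estimates are uniform in $\theta$. Integrating over $\theta$ and $w$, and then using (12), gives
$$\liminf\mathbb EM_N(\psi)\ge\min_p\{L(p)+\psi(p)\}.\tag{16}$$

### 5) The upper bound

Fix $p_0\in[p_-,p_+]$ and take $\psi(p)=\kappa(p-p_0)^2$, with $\kappa\ge\sqrt{s+p_+}/s^{3/2}$. The upper limit of $F_N$ is at most that of $(N+1)F_{N+1}-NF_N$.

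Add an antenna with symbol $x'$ and a Poisson$(1/\alpha)$ number of users. We may replace $\Psi_{N+1}$ by $\Psi_N$, since their means and covariances differ by $O(N^{-1/4})$. Up to $o(1)$, the increment is then the $w$-average of
$$-\frac\alpha\beta\,\mathbb E\log\Big\langle\int{\rm e}^{-\beta\Delta}\Lambda(dx')\Big\rangle.\tag{17}$$
Here $\Delta$ is the change in cost. Up to $o(1)$ in $L^2$, it equals
$$\|\boldsymbol h\|^2|x'|^2+2\Re(\boldsymbol z^\dagger\boldsymbol hx')-\frac{\Re(\boldsymbol z^\dagger\mathbf H\boldsymbol x)}N+\sum_{\text{new }k}|g_k|^2+\frac{\psi(P)+\psi'(P)(|x'|^2-P)}\alpha,$$
where $\boldsymbol h$ is the new column. The third term comes from changing the channel variance to $1/(N+1)$.

By Jensen's inequality, (17) is bounded above uniformly in $w$. It therefore suffices to bound it along regular sequences. By (15), the field $\boldsymbol h^\dagger\boldsymbol z$ has limiting covariance $\tau(s+R)/\alpha$, and the third term tends to $(s/b(0)-\tau(Q))/\alpha$.

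Truncating $\Delta$ from below only increases (17). Since $\Delta$ is bounded in $L^2$, the truncated expression passes to the cascade limit. There the truncation can be removed by uniform Gaussian tail bounds. At an arbitrarily small cost, we may thus assume that $\zeta$ has finite support.

Define a trial by
$$T=\tau(Q),\qquad\mu(\tau(q))=\hat\mu(q),\qquad\alpha e=1+\psi'(p).$$
Then $a(\tau(q))=1/b(q)$ satisfies $a'=\mu$ and (4). Consequently,
$$U(p)=p+s/b(0)+S-T,\qquad U'(p)=a(T)=1.$$
Independent fields contribute additively on a cascade, so (17) becomes
$$\alpha(\Phi^\beta-ep)+U(p)+\psi(p).$$
Here $\Phi^\beta$ is obtained by replacing $\min_x(\cdot)$ in (1) with $-\beta^{-1}\log\int{\rm e}^{-\beta(\cdot)}d\Lambda$.

Apply (8) to $\Phi^\beta$, using the optimal control for $\Phi$. Since $T\le Q$, $A(T)\le1$ and $e$ is bounded, this gives $\Phi^\beta\le\Phi+\epsilon'_\beta$, where $\epsilon'_\beta\to0$ uniformly in $p$ and $\zeta$.

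For this trial, (4) and Hölder's inequality give, at every power,
$$|U''|=\Big(2\int a^{-3}dt\Big)^{-1}\le\frac{\sqrt T}{2s^{3/2}}\le\kappa.$$
Hence
$$L(p)+\psi(p)-L(p_0)=U(p)-U(p_0)-U'(p)(p-p_0)-\kappa(p-p_0)^2\le0.$$
Letting $\beta\to\infty$, we conclude that
$$\limsup\mathbb EM_N\big(\kappa(\cdot-p_0)^2\big)\le D_\infty(p_0).\tag{18}$$

### 6) Completion of the proof

Any continuous $\psi$ is at most $\psi(p_0)+\epsilon+\kappa(\cdot-p_0)^2$ for large $\kappa$. Thus (18) gives the upper bound in (5).

For the lower bound, apply (16) with $\psi=-L$ and use concentration. With probability tending to one, $\|\boldsymbol z\|^2/K\ge L(P)-\epsilon$ for all $\boldsymbol x$. By compactness, finitely many trials satisfy $\max_iL_i+\psi>\min(D_\infty+\psi)-\epsilon$ on $[p_-,p_+]$. Together with the variance bound, this proves (5).

Suppose that the minimizer $p$ for $\psi(p)=\alpha\lambda p$ is unique. Adding a continuous nonnegative bump around $p$ strictly increases the limit in (5). Hence $P(\boldsymbol v)\to p$, and subtracting the penalty gives $D=D_\infty(p)$. Finally, the limiting minimum is concave in $\lambda$, and its minimizer is unique at every point of differentiability. ∎

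## Appendix C: Proof of Proposition 2

### 1) Convex sets

Allow $X$ in (6) to depend on auxiliary randomness. Mixing and weak compactness show that $\sigma$ is concave and upper semicontinuous, and that the maximum is attained. Concave duality gives
$$\sigma(p)=\inf_{e'}\Big\{e'p+\mathbb E\max_x\big(\Re(Z^*x)-e'|x|^2\big)\Big\}.$$
For $\mu=0$, it follows that $\sup_eL=2\sqrt T(\sqrt Q-\sqrt\alpha\,\sigma(p))-T$. This proves (6) for every $\mathbb X$.

Minimizing $D_0(p)+\alpha\lambda p$ is therefore equivalent to minimizing
$$\Big[\sqrt{s+\mathbb E|X|^2}-\sqrt\alpha\,\mathbb E\Re(Z^*X)\Big]_+^2+\alpha\lambda\,\mathbb E|X|^2 .$$
For convex $\mathbb X$ and $\lambda>0$, this is a strongly convex problem in $L^2$. Let $X$ be its unique minimizer, and put
$$p=\mathbb E|X|^2,\qquad\sigma=\mathbb E\Re(Z^*X),\qquad\delta=\big[1-\sigma\sqrt{\alpha/Q}\big]_+.$$
The necessary and sufficient optimality condition is
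$$X=\Pi(cZ),\qquad c=\frac{\delta\sqrt{\alpha Q}}{\delta+\alpha\lambda}.$$
If $\delta=0$, then $X$ is constant and $\sigma=0$, a contradiction. With $1+\chi=1/\delta$, the condition is exactly (7). It also gives $c\sigma\le(1-\delta)Q\le Q$.

Apply Lemma 1 with $Z=W_Q/\sqrt Q$, so that $\sqrt\alpha\,G(q)=(1-\delta)(Q-q)$. The Jacobian $\mathbf J$ of $z\mapsto\Pi(cz)$ is symmetric, with eigenvalues in $[0,c]$. Gaussian integration by parts gives $\mathbb E\,{\rm Tr}\,\mathbf J=2\sigma$. By the conditional Poincaré inequality,
$$V(q)\le\frac{Q-q}{2Q}\,\mathbb E\,{\rm Tr}\,\mathbf J^2\le\frac{c\sigma}Q(Q-q)\le Q-q.$$
Thus $D_\infty(p)\le\delta^2Q=D_0(p)$. Since $D_\infty\ge D_0$ everywhere, $p$ is the unique minimizer in Proposition 1. This proves (a).

### 2) Non-convex sets: extreme powers

Suppose that $p\in\{p_-,p_+\}$, and let $\mathbb X_p=\{x\in\mathbb X:|x|^2=p\}$. As $e$ tends to $+\infty$ or $-\infty$, respectively, $f-ep$ increases to the corresponding function for $\mathbb X_p$. So $D_r(p)$ is the same for both sets. If $\mathbb X_p$ has at least two points, it is non-convex, and we replace $\mathbb X$ by it.

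If $\mathbb X_p=\{x_0\}$, then $D_\infty(p)=Q$ by (6) and (11). We show that such a $p$ is not a minimizer. Take Gaussian $\mathbf H$ and start from the vector with all entries $x_0$, whose distortion tends to $Q$. Given $\boldsymbol z$, the vector $\mathbf H^\dagger\boldsymbol z$ is Gaussian. Its entries have mean $x_0\|\boldsymbol z\|^2/(NQ)$, and its covariance is $\|\boldsymbol z\|^2\mathbf I/N$ minus a rank-one matrix.

Fix $x_1\in\mathbb X\setminus\{x_0\}$. For every $t$, a positive fraction of the indices satisfy $\Re\{(x_1-x_0)^*(\mathbf H^\dagger\boldsymbol z)_i\}<-t$. Changing all these entries to $x_1$ changes the cost by at most
$$-2t+\|\mathbf H\|^2|x_1-x_0|^2+|\lambda|p_+$$
per changed entry. For large $t$, the cost falls by order $N$, as required.

We may therefore assume that $p$ is interior or that $\mathbb X$ has constant modulus.

### 3) Existence of a maximizing trial

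Suppose that $D_r(p)=D_\infty(p)>0$, with $r$ minimal. Consider a maximizing sequence of $r$-step trials. By (11), $T$ stays in a compact subset of $(0,\infty)$.

Let the top value $\mu_r\ge1$ be taken on $[t,T)$. Inserting any fixed $x$ into (1) and integrating in (2) gives
$$\Phi(t,y)\le\min_x\{e'|x|^2-2\Re(y^*x)\},\qquad e'=e-\mu_r(T-t)/\alpha.$$
Compare with the trial truncated at $t$ that has parameter $e'$, and increase its $a_0$ by $1/\mu_r$. The top step contributes at most $(\log\mu_r)/\mu_r$ to the integral in (3). Therefore
$$L(p)\le D_{r-1}(p)+(Q+\log\mu_r)/\mu_r.$$
Minimality of $r$ keeps $\mu_r$ bounded.

The control $m=0$ gives $\Phi\le\min_xe|x|^2$, so $e$ stays bounded when $p$ is interior. For constant modulus, $e$ is irrelevant. By continuity, some trial with $T>0$ attains $D_\infty(p)$.

### 4) Adding one step

Let $Y$ and $m$ be the optimal processes of this trial. Stationarity in $e$ gives $\mathbb E|m_T|^2=p$.

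Raise $\mu$ by a small constant on an interval $[T-\delta,T)$ inside its last step. The derivative of (2) in $\mu$ is $-\mu^{-2}$ times the relative entropy of the tilted Gaussian law. By Girsanov's theorem, the derivative of $\alpha\Phi$ is thus $-\int_{T-\delta}^T\mathbb E|m_t|^2dt$. This extends to $\mu=0$ by continuity. The derivative of $U$ is $p\delta-\int_{T-\delta}^T(t-T+\delta)a^{-2}dt$. Since $L$ cannot increase,
$$\int_{T-\delta}^T\mathbb E|m_T-m_t|^2dt\le\frac{\delta^2}{2a_0^2}.\tag{19}$$

There is a point $y_0$ at which (1) has two minimizers $x_1\ne x_2$:

- For $e>0$, this is the Bunt–Motzkin theorem: a closed planar set with unique nearest points is convex.
- For $e=0$, take $y_0=0$.
- For $e<0$, uniqueness everywhere would make the farthest-point map continuous. It would have a fixed point in the convex hull of $\mathbb X$, which is impossible.

Write $x_1-x_2=\ell w$, with $\ell>0$ and $|w|=1$. Put $\epsilon^2=(T-t)/(2\alpha)$ and $\Gamma(y)=\mathbb E\Re\{w^*\eta(y+\epsilon Z)\}$.

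Comparing the objective values in (1) gives $\Re\{(y-y_0)^*(\eta(y)-x_i)\}\ge0$. Apply this at $y_0+\rho w+\epsilon Z$ with $i=1$, and at $y_0-\rho w+\epsilon Z$ with $i=2$. It follows that
$$\Gamma(y_0+\rho w)-\Gamma(y_0-\rho w)\ge\ell-2\epsilon\,{\rm diam}(\mathbb X)/\rho.$$
For $\rho\ge C\epsilon$, the right side is at least $\ell/2$. By Cauchy–Schwarz, the integral of $|\nabla\Gamma|^2$ over the circle of radius $\rho$ about $y_0$ is then at least $\ell^2/(4\pi\rho)$. Hence, for small $\epsilon$,
$$\int_{|y-y_0|\le1}|\nabla\Gamma|^2dy\ge C^{-1}\log(1/\epsilon).$$
Gaussian integration by parts also gives $\epsilon^2|\nabla\Gamma(y)|^2\le C\,{\rm Var}\,\eta(y+\epsilon Z)$.

The exponent in (9) is at least $-C(1+|y'-y|)$. The density (9) is therefore at least $C^{-1}\phi_{(t'-t)/(2\alpha)}(y'-y)$. In particular, for $t$ near $T$, the density of $Y_t$ is bounded below on the unit disc about $y_0$. Thus
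$$\mathbb E|m_T-m_t|^2\ge C^{-1}\int_{|y-y_0|\le1}{\rm Var}\,\eta(y+\epsilon Z)\,dy\ge C^{-1}(T-t)\log\frac1{T-t}.$$
This contradicts (19) as $\delta\to0$, and proves (b). ∎

## Appendix D: Proof of Proposition 3

### 1) The lower bound

Take one step of height $\mu$ on $[t_0,T)$, where
$$t_0=d/\mu^2,\qquad T=t_0+1/\mu,\qquad e=1/\alpha+\kappa/\mu,\qquad d=(Q-\nu)/\nu^2.$$
Bounding a maximum by a sum gives
$$\exp\{-\mu\Phi(t_0,y)\}\le\sum_x\exp\{-\kappa|x|^2+2\mu\Re(y^*x)\}={\rm e}^{h-\kappa p}\,\mathbb E\exp\{2\mu\Re(y^*X)\}.$$
Center $X$ and apply Jensen's inequality to $y\sim\mathcal{CN}(0,t_0/\alpha)$. This yields
$$\mu[\alpha(\Phi-ep)+p]\ge-\alpha h-\alpha\log\mathbb E\,{\rm e}^{d|X-\mathbb EX|^2/\alpha}\ge-\alpha h-d\nu-C/\alpha.$$
With $a_0=k/\mu$ in (3),
$$\mu(U-p)\ge\min_{k>0}\{Qk+d/k-\log k\}+\log\mu-1-d/\mu.$$
The minimum is attained at $k=1/\nu$. Adding the two bounds gives
$$\mu L\ge1+\log(\mu D_*)-C/\alpha-d/\mu.$$
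The choice $\mu=1/D_*$ proves the lower bound.

With $d=\kappa=0$, the same calculation gives $\mu L\ge\log(Q\mu)-\alpha\log|\mathbb X|$ for every $\alpha$. Optimizing $\mu$ proves the last assertion of the proposition. The strict inequality then follows from Proposition 2(b).

### 2) The upper bound

Let $I(\rho)$ be the mutual information between $X$ and $\sqrt\rho X+Z$. By [19], $I'$ is the minimum mean square error of this channel. In particular, $I$ is concave, and $I'(\rho)\ge\nu-C\rho$ because $X$ is bounded. Fano's inequality gives $h-I(\rho)\le C{\rm e}^{-\rho/C}$.

Fix $\theta>0$, independent of $\alpha$, such that
$$I(1)\,x>Q/\nu+1+\log(1+\nu x)\qquad\text{for all }x\ge\theta.\tag{20}$$
Consider any trial with $L>0$, and put
$$t_1=\sup\{t<T:t\mu(t)^2\le\theta\},\qquad\bar\mu=\sqrt{\theta/t_1},\qquad\tilde\mu=\max(\mu,\bar\mu).$$
Then $\tilde\mu=\bar\mu$ before $t_1$, and $\tilde\mu=\mu$ after $t_1$.

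Observe $X$ through $dO=\alpha^{-1/2}\tilde\mu X\,dt+dB'$, where $B'$ is an independent Brownian motion. The accumulated signal-to-noise ratio is $\rho(t)=\alpha^{-1}\int_0^t\tilde\mu^2$, and the estimation error is $V=I'(\rho(t))$. The innovation process $B$ is a Brownian motion, with $\sqrt\alpha\,\mathbb E\Re(B_T^*X)=\int\tilde\mu V\,dt$. With $a_0=1/(\nu\bar\mu)$, inequality (10) reads
$$L\le Qa_0+\int_0^T\big[(\mu-2\tilde\mu)V+1/a-1\big]dt.$$

Put $J=\log(a/a_0)-A-\alpha I(\rho)$. The integrand is at most
$$\frac{J'}{\tilde\mu}+(\tilde\mu-\mu)\Big(\frac1{\tilde\mu a}-V\Big).$$
The second term vanishes after $t_1$. Before $t_1$, it is at most $\bar\mu(\nu-V)\le C\bar\mu\theta/\alpha$, so its integral is at most $C/(\alpha\bar\mu)$.

The function $\bar\mu/\tilde\mu$ is a convex combination of indicators of intervals $[0,t)$ with $t\ge t_1$. Thus, for some $t\in[t_1,T]$,
$$\bar\mu L\le\frac Q\nu+\log(1+y)-\frac y{\nu\bar\mu}-\alpha I(\rho)+\frac C\alpha,\tag{21}$$
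where $y=\nu\bar\mu A(t)$ and $\rho=\rho(t)$. By construction, $\alpha\rho\ge\max(\theta,y/\nu)$.

Let $\alpha$ be large. If $\rho\le1$, then $I(\rho)\ge I(1)\rho$, and (20) makes (21) negative. Hence $\rho>1$. Positivity of (21) then forces $y\ge{\rm e}^{\alpha/C}$, and so $\rho\ge{\rm e}^{\alpha/C}/(\nu\alpha)$.

At a cost of $C/\alpha$, we may therefore replace $I(\rho)$ by $h$ and $\log(1+y)$ by $\log y$. Maximizing over $y$ gives
$$\bar\mu L\le1+\log(\bar\mu D_*)+C/\alpha\le\bar\mu D_*{\rm e}^{C/\alpha}.$$
This bound is uniform over all trials. ∎

## Appendix E: Proof of Proposition 4

By scaling, assume $p=1$.

### 1) Positive distortion

Here $\sigma(1)=\mathbb E|Z|=\sqrt\pi/2$. Thus (6) is positive for $\alpha<4(1+s)/\pi$.

For $\alpha<2$, take a constant $\mu$, with $T=1/\mu$ and $e=0$. The estimate $\mathbb E\,{\rm e}^{2b|Z|}\le4(1+b){\rm e}^{b^2}$ gives
$$\mu L\ge\log(Q\mu)-\alpha\log\big(4+4\sqrt{\mu/\alpha}\big),$$
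which is positive for large $\mu$.

### 2) Zero distortion

The function $D_\infty$ is nondecreasing in $s$. We may thus increase $s$ until
$$q_1:=s+\tfrac12=\pi\alpha/8\ge\pi/4.$$
We construct a martingale $m_q$ that ends on the unit circle, and apply Lemma 1 with $X=m_Q$ and $\delta=0$. Write $\Delta(q)=V(q)+Q-q-2\sqrt\alpha\,G(q)$. We must show that $\Delta\le0$ and $\sqrt\alpha\,G(0)\ge Q$.

On $[0,q_1]$, let $W$ be a Brownian motion, and let $m$ be the martingale ending at $m_{q_1}=W_{q_1}/(\sqrt2|W_{q_1}|)$.

On $[q_1,Q)$, put $\tau=Q-q\in(0,\frac12]$. Take new independent standard real Brownian motions $w_1,w_2$, and define
$$\vartheta=\int_{q_1}^q\tau^{-1/2}dw_1,\qquad\rho=1-\tau+\tfrac12\tau^{3/2}\sin\vartheta,\qquad n=1-\sqrt\tau\sin\vartheta,$$
$$k_1=\frac{\tau\cos\vartheta}{4\sqrt\rho},\qquad k_2=\sqrt{n-k_1^2}.$$
These satisfy $0.32<\rho\le1$, $n>0.29$ and $k_1^2<0.05$. Itô's formula gives $d\rho=n\,dq+2\sqrt\rho\,k_1dw_1$. Continue $m$ and $W$ by
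$$dm=\frac m{\sqrt\rho}(k_1dw_1+{\rm j}k_2dw_2),\qquad dW=\frac m{\sqrt{2\rho}}\big({\rm sgn}(k_1)dw_1+{\rm j}\,dw_2\big).$$
Then $d|m|^2=|m|^2d\rho/\rho$, so $|m|^2=\rho$. Hence $m$ converges to a point of the unit circle, and $W$ is a Brownian motion by Lévy's characterization.

For $q\ge q_1$, we have
$$V(q)=\int_q^Q\mathbb En=Q-q,\qquad G(q)=\frac1{\sqrt2}\int_q^Q\mathbb E(|k_1|+k_2).$$
Since $\sqrt n+k_2>1$, we have $k_2\ge\sqrt n-k_1^2$. The function $x-x^2$ increases on $[0,\frac12]$, and $|k_1|\ge\tau|\cos\vartheta|/4$. Therefore $|k_1|-k_1^2\ge\frac7{32}\tau\cos^2\vartheta$. As $\alpha\ge2$,
$$-\Delta'(q)\le\mathbb E(\sqrt n-1)^2-\tfrac7{16}\tau\,\mathbb E\cos^2\vartheta.$$

The variable $\vartheta$ is centered Gaussian, with $\mathbb E\cos2\vartheta=4\tau^2$. Use its symmetry and the inequality $2-\sqrt{1-x}-\sqrt{1+x}\le x^2/3$, valid for $x^2\le\frac12$. We obtain
$$-\Delta'(q)\le\frac{\tau(1-4\tau^2)}6-\frac{7\tau(1+4\tau^2)}{32}<0.$$
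Since $\Delta(Q)=0$, it follows that $\Delta\le0$ on $[q_1,Q]$, and
$$\Delta(q_1)\le\frac1{96}-\frac{21}{512}<-0.03.\tag{22}$$
In particular, $\sqrt\alpha\,G(q_1)\ge\frac12$.

For $q<q_1$, Gaussian conditioning gives
$$\sqrt\alpha\,[G(q)-G(q_1)]=\sqrt{\frac{\pi\alpha}{8q_1}}\,(q_1-q)=q_1-q.$$
Hence $\sqrt\alpha\,G(0)\ge Q$.

By Haagerup's identity [20], the phases of two standard complex Gaussian variables with correlation $k\in[0,1]$ have correlation $\sum_ic_ik^{2i+1}$, where
$$c_i=\frac\pi{4(i+1)16^i}\binom{2i}i^2,\qquad\sum_ic_i=1.$$
The first five values of $4c_i/\pi$ are $1,\frac18,\frac3{64},\frac{25}{1024},\frac{245}{16384}$. Thus $\sum_{i\le4}c_i>0.95$ and $\sum_{i\le4}(2i+1)c_i<\pi/2$. Consequently,
$$V(q)-V(q_1)=\frac12\sum_ic_i\big[1-(q/q_1)^{2i+1}\big]\le0.025+\frac\pi{4q_1}(q_1-q)\le0.025+q_1-q.$$
By (22), $\Delta(q)\le\Delta(q_1)+0.025<0$. Lemma 1 now gives $D=0$. ∎
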